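# An Optimal Critic Does Not Prevent Mode Dropping in Wasserstein GANs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

What does the generator of a Wasserstein GAN gain from a perfect critic? Arjovsky, Chintala and Bottou [1] train a generator by descending the Earth Mover distance $W(\mathbb P_r,\mathbb P_g)$ between the data and the model. Their Theorem 3 expresses the gradient of this loss through an optimal critic. Since the loss does not saturate, they recommend training the critic to optimality, and they argue that modes cannot collapse when this is done.

Several failures of the method have been found since. They are usually traced to a critic that lags behind, to small minibatches, or to a generator with too little capacity. Suppose that we remove all three causes. The critic is the best of all 1-Lipschitz functions, expectations are exact, and the generator moves each sample independently. As in [1], the learning rate $\eta$ is a small constant. One might expect the samples to reach the data and then jitter, leaving an error of order $\eta$.

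This expectation is false in the plane. The gradient of the critic has unit length even at a sample that has almost arrived, so that sample overshoots. Overshooting samples can carry mass steadily away from a mode, at exactly the rate at which the critic sends mass towards it. We show that this circulation can be stable.

Our contributions, all for this idealized training, are the following.

- In Section 2, we determine how much of the data an optimal critic guarantees to cover: **one half**. With differentiable critics, the time-averaged mass missed at resolution $\eta$ is asymptotically at most $1/2$. This follows from a one-step estimate of Milne, Bilocq and Nachman [10]. We prove that it is sharp. For every small $\eta$, we construct a planar data distribution, depending on $\eta$, and a stable state of training that misses mass $1/2-O(\eta)$ forever.
- In Section 3, we show that lowering the learning rate is no remedy. There is a **single** planar data distribution such that, for **every** sufficiently small constant learning rate, an open set of initial generators never comes near one of its modes. The mass of that mode and its distance to the samples are bounded below independently of the learning rate. The initial generators depend on the learning rate.
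- Also in Section 3, we show that the adaptive step size $\eta_t=\alpha W(\mathbb P_r,\mathbb P_t)$ of [9] fails in the same way, on a fixed data distribution, for a sequence of values $\alpha\to0$ and suitable initial generators.

The trapped states are not local minima of the loss. They also survive small adversarial errors in every update. We make no claim about random initialization or about learning rates that decay to zero.

## 2 Training with an Optimal Critic

Let $\mathbb P_r$ be a compactly supported distribution on $\mathbb R^d$, and let $Z$ be uniform on $[0,1]$. A *generator* is a bounded measurable map $g:[0,1]\to\mathbb R^d$, and $\mathbb P_g$ is the law of $g(Z)$. Statements about $z$ are meant almost everywhere. Distances between generators are in the supremum norm. The norm $|\cdot|$ is Euclidean, and
$$W(\mathbb P_r,\mathbb P_g)=\min_{(Z,Y):\,Y\sim\mathbb P_r}\mathbb E|Y-g(Z)|=\max_{\|f\|_L\le1}\mathbb E f(Y)-\mathbb E f(g(Z)).$$
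An optimal coupling and an optimal critic always satisfy $f(Y)-f(g(Z))=|Y-g(Z)|$ almost surely [14]. So if $f$ is differentiable at $g(Z)\neq Y$, its gradient is the unit vector pointing to $Y$. We use the following definitions.

- A *direction field* for $g$ is $v(z)=\mathbb E[U\mid Z=z]$, where $(Z,Y)$ is any optimal coupling and $U=(Y-g(Z))/|Y-g(Z)|$. When $Y=g(Z)$, the vector $U$ is arbitrary subject to $|U|\le1$. If an optimal critic $f$ is differentiable at the generated points, then $\nabla f\circ g$ is a direction field.
- An *$\varepsilon$-run* with learning rate $\eta$ is a finite or infinite sequence of generators $g_t$, with direction fields $v_t$, such that
$$|g_{t+1}(z)-g_t(z)-\eta v_t(z)|\le\varepsilon\eta .$$
We write $\mathbb P_t=\mathbb P_{g_t}$. The run is *exact* if $\varepsilon=0$. It is *regular* if it is exact and $v_t=\nabla f_t\circ g_t$ for optimal critics $f_t$. This is the update suggested by Theorem 3 of [1].
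- A *table* is a generator that is constant on each of $n$ equal intervals. It is a linear layer applied to a one-hot latent code.
- The *mass missed at resolution $h$* is
$$\Delta_h(\mathbb Q)=\sup_A\big[\mathbb P_r(A)-\mathbb Q(\{x:\operatorname{dist}(x,A)<h\})\big],$$
where $A$ ranges over Borel sets.

The phenomenon is easiest to see with the $\ell_1$ norm, which we use only in the next example.

**Example 1** (Learning four points). Let the data be uniform on $A=(-8,8)$, $M=(0,0)$, $B=(8,-8)$ and $F=(H,H)$, with $H\ge30$. We have
$$\|y-x\|_1=\sum_i(y_i-x_i)+2\sum_i(x_i-y_i)_+ .$$
The first sum contributes equally to every matching, so only $\sum_i(x_i-y_i)_+$ matters. Here are its values for a table with four entries.

| sample | $A$ | $M$ | $B$ | $F$ |
|---|---|---|---|---|
| $(-7,21)$ | **14** | 21 | 29 | 0 |
| $(1,-1)$ | 9 | **1** | 7 | 0 |
| $(9,-9)$ | 17 | 9 | **1** | 0 |
| $(11,-17)$ | 19 | 11 | 3 | **0** |

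The diagonal is the unique optimal matching. A gradient step with $\eta=10$ adds $10\operatorname{sign}(y-x)$ to each coordinate and gives
$$(-17,11),\quad(-9,9),\quad(-1,1),\quad(21,-7).$$
This is the original configuration with the two coordinates exchanged. The data has the same symmetry, and the next step returns every sample to its starting point.

At each step one sample moves towards $F$, and at the following step it is called back. The mode $F$ is never generated, however large $H$ is. Small perturbations change neither the matchings nor the signs, so they are periodic too. All gradient coordinates have the same modulus. Hence RMSProp, with its running average at the stationary value, takes the same steps.

We return to the Euclidean norm and record what can be guaranteed. The first item below is obtained by summing the estimate behind [10, Proposition 7]. The second is the usual subgradient bound.

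**Theorem 1.** *Every regular run satisfies, for all $T\ge1$:*

1. *In any dimension,* $\displaystyle\frac1T\sum_{t<T}\Delta_\eta(\mathbb P_t)\le\frac12+\frac{W(\mathbb P_r,\mathbb P_0)}{2\eta T}$.
2. *In dimension one,* $\displaystyle\frac1T\sum_{t<T}W(\mathbb P_r,\mathbb P_t)\le\frac\eta2+\frac{W_2(\mathbb P_r,\mathbb P_0)^2}{2\eta T}$, *where $W_2$ is the quadratic Wasserstein distance.*

*Proof.* See Appendix C.

The first guarantee is far weaker than the second. It is nevertheless the best possible, already in the plane.

**Theorem 2.** *For every $\eta\in(0,1/3]$ there are a finitely supported $\mathbb P_r$ on $[0,1]^2$, a table $g^*$ and $\varepsilon>0$, all depending on $\eta$, such that with learning rate $\eta$:*

1. *The exact run from $g^*$ is regular, and $\mathbb P_t=\mathbb P_0$ for all $t$.*
2. *Every $\varepsilon$-run that starts within $\varepsilon\eta$ of $g^*$ satisfies*
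$$\Delta_h(\mathbb P_t)\ge\tfrac12-h-5\eta\qquad\text{for all }t\ge0\text{ and }h>0.$$

*Proof.* See Appendix C.

Taking $h=\eta$ shows that the constant $1/2$ in Theorem 1 cannot be lowered. Taking $h$ fixed shows that the missing mass is visible at a macroscopic scale.

## 3 One Distribution for All Small Learning Rates

Theorem 2 chooses the data after the learning rate. A practitioner works in the opposite order, and may hope that for fixed data the long-run error vanishes as $\eta\to0$. Our main result shows that it need not.

**Theorem 3.** *There are constants $\kappa,\varepsilon\in(0,1/2]$ and $H_0\ge100$, and a distribution $\mu$ on the disc of radius $10$ about the origin of $\mathbb R^2$, with the following property. Let $H\ge H_0$, $y_*=(0,H)$, and*
$$\mathbb P_r=\tfrac{17}{18}\,\mu+\tfrac1{18}\operatorname{Dirac}(y_*).$$
*For every integer $k\ge0$ there is a table $g_k^*$ such that every $\varepsilon$-run with learning rate $\kappa^k$, started within $\varepsilon\kappa^k$ of $g_k^*$, generates only points of that disc.*

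*Proof.* See Appendix C. Appendix A explains the idea.

Three features of these runs are worth noting.

- **The critic sees the missing mode.** At every step, it sends a fraction $1/18$ of the samples straight towards $y_*$. Moving those samples a distance $h\le H-10$ in that direction lowers the loss by at least $h/18$. So no iterate is a local minimum.
- **The gradients are true gradients.** Gradient descent on the entries of the table $g_k^*$, with the appropriate step size, is one of the exact runs. The loss is smooth near each of its iterates.
- **The tolerance does not depend on $k$.** The same $\varepsilon$ absorbs errors in the critic's gradient, bounded noise, and small fluctuations of the learning rate at every scale.

The last feature lets us fill the gaps between the rates $\kappa^k$.

**Corollary 1.** *There are a distribution $\mathbb P_r$ on the unit disc of $\mathbb R^2$ and constants $c,\varepsilon,\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$, there are a generator $g^*$ with finitely many values and an atom of $\mathbb P_r$ of mass at least $c$. Every $\varepsilon$-run with learning rate $\eta$ that starts within $\varepsilon\eta$ of $g^*$ keeps all its samples at distance at least $c$ from this atom. In particular, $W(\mathbb P_r,\mathbb P_t)\ge c^2$ for all $t$.*

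*Proof.* See Appendix C.

Making the step proportional to the loss does not help either, because the loss is almost constant in the trap.

**Corollary 2.** *In Theorem 3, take $H\ge\max(H_0,400/\varepsilon)$ and $\alpha=18\kappa^k/H$. Started within $\varepsilon\kappa^k$ of $g_k^*$, the iteration*
$$g_{t+1}=g_t+\alpha\,W(\mathbb P_r,\mathbb P_t)\,v_t$$
*generates only points of the disc of radius $10$, for any choice of direction fields.*

*Proof.* See Appendix C.

## 4 Related Work

Moving samples directly along the gradient of a critic was proposed by Nitanda and Suzuki [12]. The closest analysis is that of Milne, Bilocq and Nachman. In [9] they introduce the adaptive step of Corollary 2 and prove geometric decrease for as long as no sample overshoots. In [10] they prove, for a source with a density, that a step lowers $W$ if more than half of the mass has at least $\eta$ left to travel. These results leave open what happens once overshooting is widespread. Our examples show that progress can stop for good, and that the threshold of one half is reached.

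Other known obstructions have different sources.

- **Lagging critics.** Nagarajan and Kolter [11] and Mescheder, Geiger and Nowozin [8] show that WGAN training can fail to converge when the critic is trained by gradient steps alongside the generator. Our critic is optimal at every step.
- **Inexact gradients.** Bellemare et al. [2] and Stanczuk et al. [15] exhibit biased gradients and false minima caused by minibatches. Houdard et al. [5] show that the gradient formula of [1] can be undefined. In Theorem 2, expectations are exact and the optimal critic is smooth near every generated point.
- **Landscapes.** No et al. [13] prove that an infinitely wide generator has no spurious stationary points against a restricted class of critics. Our traps are periodic orbits with nonzero gradients, so the absence of stationary points would not exclude them.
- **Nonsmooth optimization.** For semialgebraic losses in finite dimension, under coercivity assumptions, small constant steps bring the iterates near the Clarke critical set [3, 6]. This set can contain points that are not local minima. Li [7] constructs a semialgebraic function for which such a point attracts the stochastic subgradient method. Here the loss is prescribed to be $W$, and only the data can be designed.

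We know of no earlier example of stable mode dropping at arbitrarily small learning rates with the exact loss $W$, an optimal critic and an unrestricted generator.

## 5 Conclusion

With a constant learning rate, an optimal Wasserstein critic guarantees only half of the data in the worst case. Even for a fixed data distribution, the worst-case long-run error need not vanish with the learning rate. A general guarantee against mode dropping therefore needs more than a good critic.

Our basins of attraction are small, and our tolerance does not cover the noise of small minibatches. We treat RMSProp only in Example 1. We do not know whether learning rates with $\eta_t\to0$ and $\sum_t\eta_t=\infty$ always escape, or whether the mass $1/18$ in Theorem 3 can be raised to nearly $1/2$.

## Appendix A. Why the samples circulate

Take $\eta=1$. A sample matched to the data point $y$ moves by the map
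$$T_y(x)=x+\frac{y-x}{|y-x|}.$$
If $\ell=|y-x|$, the derivative of $T_y$ has eigenvalues
$$1\ \text{ along the step},\qquad 1-1/\ell\ \text{ across the step}.\tag{1}$$

A data point at a tiny distance $\delta$ throws the sample a full unit, almost for free in transport cost. A chain of such points is a conveyor belt, and it can run in any direction. By (1), each throw amplifies errors by about $1/\delta$.

A step with $\ell=1-\rho$ has the opposite effect: it multiplies transverse errors by $-\rho/(1-\rho)$. Two such steps in perpendicular directions, with $\rho$ small enough, stabilize a whole loop. For Theorem 2, samples fly towards a heavy mode along one side of a thin rectangle, and a belt brings them back along the other.

For Theorem 3 we need a trap of bounded size that holds one more sample than it has data points. The spare sample is matched to the distant mode and moves up. Two mirror-image routes take turns holding it, and each recaptures its sample one step later. We then repeat this trap at all scales of a Cantor set.

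## Appendix B. Three lemmas

Let $e_2=(0,1)$. A *configuration* is a finite list of pairs $(x_j,y_j)$, with distinct $x_j\in\mathbb R^2$ and targets $y_j\in\mathbb R^2\cup\{\infty\}$. The costs are
$$c(x,y)=|x-y|,\qquad c(x,\infty)=-\langle x,e_2\rangle .$$
The *segment* of a pair is $[x_j,y_j]$, or the upward vertical ray from $x_j$ if $y_j=\infty$. A configuration is *strict* if every optimal assignment sends each $x_j$ to a target equal to $y_j$.

A solvable linear program has strictly complementary primal and dual solutions [4]. Apply this to the transportation problem, whose vertices are integral. It shows that a strict configuration has numbers $a_j,b_l$, with $b_l$ depending only on $y_l$, such that
$$c(x_j,y_l)+a_j-b_l\quad\text{is zero if }y_l=y_j\text{ and positive otherwise.}\tag{2}$$
Conversely, such numbers certify strictness.

**Lemma 1.** *Consider a configuration with fixed $x_j$, whose finite targets depend continuously on $(\delta,\rho)$. Call $j$ short if $y_j=x_j$ at $\delta=\rho=0$, and long otherwise. Suppose that:*

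1. *At $\delta=\rho=0$, the long pairs form a strict configuration. Long targets that coincide there coincide for all parameters.*
2. *At $\delta=\rho=0$, the segment of each long pair $j$ contains at most one short point $x_i$. If it contains one, then for small $\delta,\rho>0$ the points $x_j,y_j,x_i,y_i$ are distinct and lie on a line in this order.*

*Then there is $\delta_0>0$ such that the configuration is strict for all $\delta,\rho\in(0,\delta_0]$.*

*Proof.* First let $\delta=\rho=0$, and let $\pi$ be an assignment. From a long index $j$, follow $\pi(j),\pi^2(j),\dots$ until the next long index $j'$. The map $j\mapsto j'$ permutes the long indices.

By the triangle inequality, the costs along this chain sum to at least $c(x_j,y_{j'})$. Equality requires the intermediate short points to lie on the segment from $x_j$ to $y_{j'}$. A nontrivial cycle of short indices has positive cost.

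So if $\pi$ is optimal, then $y_{j'}=y_j$ for every long $j$. Up to equal targets, $\pi$ differs from the identity only by disjoint exchanges of targets between indices $j,i$ as in assumption 2.

There are finitely many assignments. By continuity, those that are optimal for small $\delta,\rho$ are therefore of this form. For positive parameters each exchange adds $2|x_i-y_j|>0$ to the cost, so none occurs. ∎

**Lemma 2.** *Partition $[0,1]$ into sets $I_1,\dots,I_n$, and the support of $\mathbb P_r$ into sets $B_1,\dots,B_n$, with $\Pr(Z\in I_i)=\mathbb P_r(B_i)$. Suppose that for bounded measurable $a,b$ and constants $L<L'$, the function*
$$R(z,y)=|g(z)-y|+a(z)-b(y)$$
*is at most $L$ on $D=\bigcup_iI_i\times B_i$ and at least $L'$ off $D$. Then every optimal coupling is concentrated on $D$.*

*Proof.* Let $\pi'$ be the part of a coupling outside $D$. For each $i$, its first marginal gives $I_i$ the same mass as its second marginal gives $B_i$. So $\pi'$ can be replaced by a measure on $D$ with the same marginals. If $\pi'\ne0$, this strictly lowers the integral of $R$, which differs from the transport cost by a constant. ∎

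**Lemma 3.** *Let $T_j$ be $C^1$ near $p_j$, with $T_j(p_j)=p_{j+1}$ for $j\in\mathbb Z/N$. Suppose that $\|D(T_{N-1}\circ\dots\circ T_0)(p_0)\|<1$. For every $\sigma>0$ there is $\varepsilon_0\in(0,\sigma]$ such that every finite or infinite sequence with*
$$|u_0-p_i|\le\varepsilon_0,\qquad|u_{t+1}-T_{i+t}(u_t)|\le\varepsilon_0$$
*satisfies $|u_t-p_{i+t}|\le\sigma$ for all $t$.*

*Proof.* Choose a small closed ball around $p_0$ that the full composition maps into its interior. Take it so small that its partial images lie within $\sigma/2$ of the corresponding $p_j$, in the regions where the maps are $C^1$.

By uniform continuity, if $\varepsilon_0$ is small, a perturbed circuit that starts in this ball stays within $\sigma$ of the orbit and ends in the ball. Decreasing $\varepsilon_0$, the sequence also stays within $\sigma$ until the index first equals $0$, and it is in the ball at that time. Induct on the number of circuits. ∎

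## Appendix C. Proofs

### Proof of Theorem 1

Take an optimal coupling at time $t$ and put $\ell=|Y-g_t(Z)|$. For every $A$,
$$\mathbb P_r(A)\le\Pr\big(\operatorname{dist}(g_t(Z),A)<\eta\big)+\Pr(\ell\ge\eta),$$
so $\Delta_\eta(\mathbb P_t)\le\Pr(\ell\ge\eta)$. After the step, the distance to $Y$ is at most
$$|\ell-\eta|\le\ell+\eta-2\eta\mathbf 1_{\ell\ge\eta}.$$
Therefore
$$W(\mathbb P_r,\mathbb P_{t+1})\le W(\mathbb P_r,\mathbb P_t)+\eta-2\eta\,\Delta_\eta(\mathbb P_t).$$
Summing over $t$ gives item 1.

On the line, the monotone coupling $(X,Y)$ of $\mathbb P_t$ and $\mathbb P_r$ is optimal for both $W$ and $W_2$ [14]. Hence $f_t'(X)(Y-X)=|Y-X|$, and
$$W_2(\mathbb P_r,\mathbb P_{t+1})^2\le\mathbb E|Y-X-\eta f_t'(X)|^2\le W_2(\mathbb P_r,\mathbb P_t)^2-2\eta W(\mathbb P_r,\mathbb P_t)+\eta^2 .$$
Summing gives item 2. ∎

### Proof of Theorem 2

We measure lengths in units of $\eta$. Let $m=\lfloor1/\eta\rfloor-1$ and $N=2m+6$. Let $x_0,\dots,x_{N-1}$ be the integer points on the boundary of $[0,m+1]\times[0,2]$, listed counterclockwise from the origin. Thus $x_j=(j,0)$ for $j\le m+1$. Define
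$$y_j=\begin{cases}(m-\rho,\,0)&0\le j<m,\\ (m+1,\,1-\rho)&j=m+1,\\ x_j+\delta(x_{j+1}-x_j)&\text{otherwise.}\end{cases}$$
Then $T_{y_j}(x_j)=x_{j+1}$. Let $\mathbb P_r$ give mass $1/N$ to each $y_j$, counted with multiplicity. Let $g^*$ be the table with entries $x_j$.

**The matching is strict.** At $\delta=\rho=0$, the long indices are $0,\dots,m-1$ and $m+1$. The only competing assignments of these pairs send $x_{m+1}$ to $(m,0)$ and some $x_j$ with $j<m$ to $(m+1,1)$. These two trips cost more than $1+(m+1-j)$, whereas the original two cost $(m-j)+1$.

The only short points on long segments are $x_m$ and $x_{m+2}$, and both satisfy assumption 2 of Lemma 1. So the configuration is strict for all small positive $\delta,\rho$.

**The loop contracts.** All steps are parallel to the axes, so the derivatives in (1) are diagonal. Step $m-1$ is horizontal and step $m+1$ is vertical. Each has transverse factor $-\rho/(1-\rho)$. For fixed $\delta$, all other factors remain bounded as $\rho\to0$. Fix a small $\delta$, and then $\rho\le1/4$ so small that Lemma 3 applies.

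**The runs follow the loop.** With $b_l$ from (2), define the 1-Lipschitz function
$$f(x)=\max_l\,(b_l-|x-y_l|).$$
Choose $\sigma\le1/4$ so small that the ball of radius $2\sigma$ around each $x_j$ contains no data point, and that on this ball the maximum is attained only at the target $y_j$. On this ball $f$ is smooth. Since $f(y_j)\ge b_j$, we also have $f(y_j)-f(x)=|y_j-x|$ there.

Suppose that a generator puts mass $1/N$ within $\sigma$ of each $x_j$. The last identity shows that $f$ is an optimal critic. As $f$ is differentiable at the generated points, and none of them is a data point, $\nabla f\circ g$ is the only direction field. An exact step thus applies $T_{y_j}$ near $x_j$.

This proves item 1. Take $\varepsilon=\varepsilon_0$ from Lemma 3. By induction, every $\varepsilon$-run in item 2 keeps mass $1/N$ within $\sigma$ of each $x_j$.

**The missed mass.** Return to the original units, and note that $1/N\le\eta/2$. The atom $\eta(m-\rho,0)$ has mass
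$$m/N=1/2-3/N\ge1/2-3\eta/2 .$$
A sample within $h$ of this atom belongs to some $x_j$ whose first coordinate exceeds $m-h/\eta-1/2$. These points occupy at most $h/\eta+5/2$ columns, so there are at most $2h/\eta+7$ of them. Their total mass is at most $h+7\eta/2$. Subtracting gives item 2. ∎

### Proof of Theorem 3

**Step 1: two routes.** Put $s=\sqrt3/2$. For $\nu=\pm1$, define
$$p_0^\nu=(0,0),\quad p_1^\nu=(\nu s,\tfrac12),\quad p_2^\nu=(2\nu s,1),\quad p_3^\nu=(2\nu s,2),\quad p_4^\nu=(\nu s,\tfrac52).$$
Let $p_5^\nu,\dots,p_{18}^\nu=p_0^\nu$ be the successive integer points of the polygonal path
$$(0,3)\to(3,3)\to(3,-2)\to(0,-2)\to(0,0).$$
Each route is a loop of 18 unit steps, indexed modulo 18. Step 2 equals $e_2$. Steps 13 to 15 are horizontal, starting at $(3,-2)$. Steps 16 and 17 are vertical, starting at $(0,-2)$.

Set $q_2^\nu=\infty$. For $j\ne2$, set
$$q_j^\nu=p_j^\nu+\ell_j(p_{j+1}^\nu-p_j^\nu),\qquad \ell_j=\begin{cases}1+\delta&j=0,3,\\1-\rho&j=13,16,\\\delta&\text{otherwise.}\end{cases}$$
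Steps 0 and 1 are equal vectors, so $q_0^\nu=q_1^\nu$. Likewise $q_3^\nu=q_4^\nu$. For $j\ge5$ the target does not depend on $\nu$. The finite targets therefore form a set $S$ of $4+13=17$ points, which we call *sites*.

Sample $i\in\{0,\dots,17\}$ follows route $(-1)^i$, and has index $j=i+t$ at time $t$. The configuration at time $t$ is thus
$$x_j=p_j^{(-1)^{j+t}},\qquad y_j=q_j^{(-1)^{j+t}}.$$
It depends only on the parity of $t$. Indices 0 and 1 lie on opposite routes, and so do indices 3 and 4. Hence each site is used exactly once.

**Step 2: both configurations are strict.** Let $\nu=(-1)^t$. At $\delta=\rho=0$, the long pairs are listed below with dual values.

| $j$ | $x_j$ | $y_j$ | $a_j$ | $b_j$ |
|---|---|---|---|---|
| 0 | $(0,0)$ | $(\nu s,\frac12)$ | 0.8 | 1.8 |
| 2 | $(2\nu s,1)$ | $\infty$ | 1 | 0 |
| 3 | $(-2\nu s,2)$ | $(-\nu s,\frac52)$ | 2.2 | 3.2 |
| 13 | $(3,-2)$ | $(2,-2)$ | 0 | 1 |
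| 16 | $(0,-2)$ | $(0,-1)$ | 0 | 1 |

In each row, $c(x_j,y_j)=b_j-a_j$. We check that $c(x_j,y_l)>b_l-a_j$ for $j\ne l$.

- For $l=2$, this says that $a_j$ exceeds the height of $x_j$, which holds.
- For $l=0$, row 2 gives $1>0.8$, and row 3 has a negative right side. Rows 13 and 16 have distance at least $2.5>1.8$.
- For $l=3$, row 0 gives $\sqrt7>2.4$ and row 2 gives $3>2.2$. Rows 13 and 16 have distance at least $4.5>3.2$.
- For $l=13,16$, rows 0, 2 and 3 have distance at least $1$ and right side at most $0.2$. The two remaining cases are $2>1$ and $\sqrt{10}>1$.

The short points are $(-\nu s,\frac12)$, $(\nu s,\frac52)$, and the integer points $x_5,\dots,x_{12},x_{14},x_{15},x_{17}$. The only ones on long segments are $x_{14}$ on segment 13 and $x_{17}$ on segment 16. Both satisfy assumption 2 of Lemma 1. So both configurations are strict for all small positive $\delta,\rho$.

**Step 3: both routes contract.** On route $\nu$, let $T_j=T_{q_j^\nu}$ for $j\neq2$, and let $T_2(x)=x+e_2$. By (1),
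$$D(T_{16}\circ T_{15}\circ T_{14}\circ T_{13})(p_{13}^\nu)=-\frac{\rho}{1-\rho}\operatorname{diag}\big(1,\ (1-1/\delta)^2\big).$$
The other derivatives do not depend on $\rho$. Fix a small $\delta\le1/4$, and then $\rho\le1/4$ so small that Lemma 3 applies to both routes. All route points and sites have norm at most $\sqrt{18}$.

**Step 4: the constants.** Define
$$\bar c(x,y)=|y-x|-\langle y-x,e_2\rangle,\qquad\bar c(x,\infty)=0 .$$
This differs from $c$ by a function of $x$ plus a function of $y$. For finite $y$ it is 2-Lipschitz in each argument, and it vanishes only when $y-x$ is a nonnegative multiple of $e_2$.

By (2), there are constants $K,\tau>0$ and, for each parity, new dual values with $|a_j|,|b_l|\le K$ such that
$$r_{jl}:=\bar c(x_j,y_l)+a_j-b_l\quad\text{is }0\text{ for }j=l\text{ and at least }3\tau\text{ for }j\ne l.\tag{3}$$
Make the following choices, in order.

1. Let $\sigma=\min(\tau/4,\delta/2,1/10)$. Let $\varepsilon_0$ be given by Lemma 3 for accuracy $\sigma/2$ on both routes, and put $\varepsilon=\varepsilon_0/2$.
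2. Let $\zeta>0$ be at most $\min(\tau/24,\delta\varepsilon_0/8)$, and less than half the smallest distance between sites.
3. For each $y\in S$, choose $w(y)$ within $\zeta/2$ of $y$, so that these 17 points have distinct first coordinates. Then $\gamma:=\min_{y\ne y'}\bar c(w(y),w(y'))>0$.
4. Choose $\kappa\in(0,1/2]$ with $10\kappa\le\zeta/2$, $40\kappa\le\gamma/4$ and $\gamma/(2\kappa)\ge2K+2\tau$.
5. Choose $H_0\ge100$ so that, for $H\ge H_0$, the function $\varphi(x)=-|x-y_*|$ satisfies $|\nabla\varphi-e_2|\le\min(\zeta,\gamma/80)$ on the disc of radius 10.

**Step 5: the data and the generator.** Let $\mu$ be the law of $\sum_{n\ge0}\kappa^nw(\omega_n)$, where the $\omega_n$ are independent and uniform in $S$.

Fix $k$. For a word $\omega\in S^k$, put $o_\omega=\sum_{n<k}\kappa^nw(\omega_n)$. The *cell* of $\omega$ is the disc of radius $5\kappa^k$ around $o_\omega$. All cells lie in the disc of radius 10.

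Let $B_{\omega,y}$ be the part of the support of $\mu$ with initial digits $\omega,y$. It lies within $\zeta\kappa^k$ of $o_\omega+\kappa^ky$, and so inside the cell of $\omega$. These pieces are disjoint, by the choice of $\zeta$ within a cell and by (4) below between cells. Each has $\mathbb P_r$-mass $17^{-k}/18$.

Split $[0,1]$ into intervals $I_{\omega,i}$ of length $17^{-k}/18$, for $\omega\in S^k$ and $0\le i<18$. Define
$$g_k^*(z)=o_\omega+\kappa^kp_i^{(-1)^i}\qquad(z\in I_{\omega,i}).$$

For $x$ in the disc of radius 10, write $C(x,y)=|x-y|+\varphi(x)-\varphi(y)$. Note that $C(x,y_*)=0$. Suppose that $x$ and $y$ lie in the cells of distinct words $\omega,\omega'$, which first differ at position $n\le k-1$. Then
$$y-x=\kappa^n\big(w(\omega_n')-w(\omega_n)+\xi\big),\qquad|\xi|\le\frac{10\kappa}{1-\kappa}\le20\kappa .$$
In particular, $|y-x|\le20\kappa^n$. Choices 3 to 5 give
$$C(x,y)\ge\kappa^n\Big(\gamma-40\kappa-20\cdot\frac{\gamma}{80}\Big)\ge\kappa^{k-1}\frac\gamma2\ge\kappa^k(2K+2\tau).\tag{4}$$

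**Step 6: every optimal coupling respects the routes.** Call $g$ *on schedule at time $t$* if, for all $\omega,i$ and $z\in I_{\omega,i}$, the point $\kappa^{-k}(g(z)-o_\omega)$ is within $\sigma$ of $x_j$. Here $j=i+t$ modulo 18, and $x_j$ refers to the configuration at time $t$.

For such a generator, pair $I_{\omega,i}$ with $B_{\omega,y_j}$ when $j\ne2$. Pair the union of all intervals with $j=2$ with $\{y_*\}$. Paired sets have equal masses. To apply Lemma 2, put
$$a(z)=\varphi(g(z))+\kappa^ka_j,\qquad b(y)=\varphi(y)+\kappa^kb_l,$$
where $l$ is determined by $y\in B_{\omega',y_l}$, and $l=2$ for $y=y_*$. Then
$$\kappa^{-k}R(z,y)=\kappa^{-k}C(g(z),y)+a_j-b_l .$$
There are three cases.

- If $y=y_*$, this equals $r_{j2}$.
- If $y$ is in the same cell as $g(z)$, it differs from $r_{jl}$ by at most $10\zeta+2\sigma+2\zeta\le\tau$. The first term comes from replacing $\varphi$ by $\langle\cdot,e_2\rangle$. The other two come from moving the two points to $x_j$ and $y_l$.
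- If $y$ is in another cell, it is at least $2\tau$, by (4).

By (3), $\kappa^{-k}R$ is at most $\tau$ on paired sets and at least $2\tau$ elsewhere. Lemma 2 shows that every optimal coupling respects the pairing.

**Step 7: the runs stay on schedule.** Suppose that $g_t$ is on schedule. For $z\in I_{\omega,i}$, write $u_t=\kappa^{-k}(g_t(z)-o_\omega)$ and $j=i+t$.

If $j\ne2$, then $|u_t-y_j|\ge\delta/2$. By Step 6, the rescaled partner of $z$ is within $\zeta$ of $y_j$. The unit vectors from $u_t$ to these two points differ by at most $4\zeta/\delta\le\varepsilon_0/2$.

If $j=2$, the direction is $\nabla\varphi(g_t(z))$, which is within $\zeta\le\varepsilon_0/2$ of $e_2$.

These bounds survive conditional expectation. Adding the error allowed in an $\varepsilon$-run, we obtain
$$|u_{t+1}-T_{i+t}(u_t)|\le\varepsilon_0 .$$
The initial error is at most $\varepsilon$. By induction and Lemma 3, $u_t$ stays within $\sigma/2$ of its route at all times. So all samples remain in their cells, which proves the theorem.

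Finally, we justify the remark on true gradients in Section 3. Let $n=18\cdot17^k$, and consider tables $\theta$ that are on schedule. By Step 6, the loss is a sum of terms $\int_B|\theta_i-y|\,d\mathbb P_r(y)$ over fixed pieces $B$ and terms $|\theta_i-y_*|/n$. No entry lies in its own piece, so this sum is smooth. Moreover, $-n\nabla_\theta W$ is the direction field of the coupling that is independent within each pair of sets. Gradient descent with step $n\kappa^k$ is thus an exact run. Its iterates stay within $\sigma/2$ of the routes, so a neighborhood of each is on schedule. ∎

### Proof of Corollary 1

Take $\kappa,\varepsilon$ and the distribution of Theorem 3, with $H=H_0$. Put $\lambda_i=(1+\varepsilon/4)^{-i}$, and choose $M$ with $\lambda_M\le\kappa$. Let $\mathbb P_r$ be the uniform mixture of $M$ copies of this distribution. Copy $i\in\{1,\dots,M\}$ is scaled by $\lambda_i$ and translated to a center $o_i$. The centers are at least $11H$ apart.

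Given $\eta\in(0,1]$, choose $i$ and $k$ with
$$\lambda_i\kappa^k\le\eta\le(1+\varepsilon/4)\lambda_i\kappa^k .$$
Split $[0,1]$ into $M$ equal blocks. On block $i$, let $g^*$ be the scaled and translated copy of $g_k^*$. On every other block $i'$, let it equal $o_{i'}$. Consider an $(\varepsilon/2)$-run with rate $\eta$ that starts within $\varepsilon\eta/2$ of $g^*$.

We claim that the samples of each block stay within $4H$ of its center $o$. While this holds, distances from samples to data are at most $5H$ within a block and at least $6H$ between blocks. Lemma 2, with $a=b=0$, then shows that each block is coupled with its own copy.

Each step has length at most $5\eta/4$, so a sample within $3H$ of $o$ remains within $4H$. Now let $|x-o|\ge3H$. Every unit vector from $x$ to its copy has component at least
$$\frac{|x-o|-H}{|x-o|+H}\ge\frac12$$
towards $o$. The step therefore has component at least $\eta/4$ towards $o$. The squared distance to $o$ changes by at most $-\eta|x-o|/2+25\eta^2/16<0$. This proves the claim.

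The restriction of an optimal coupling to block $i$ is optimal for that block. Since
$$\frac\varepsilon4+\frac\varepsilon2\Big(1+\frac\varepsilon4\Big)\le\varepsilon,$$
block $i$ performs, after rescaling, an $\varepsilon$-run with rate $\kappa^k$ that starts within $\varepsilon\kappa^k$ of $g_k^*$.

By Theorem 3, the atom $o_i+\lambda_iy_*$ stays at distance at least $\lambda_M(H-10)$ from the samples of block $i$. It is at least $6H$ from all other samples, and its mass is $1/(18M)$. These bounds do not depend on $\eta$. Rescaling the whole picture into the unit disc proves the corollary, with tolerance $\varepsilon/2$. ∎

### Proof of Corollary 2

If $\mathbb P_t$ is supported in the disc of radius 10, then
$$\frac{H-10}{18}\le W(\mathbb P_r,\mathbb P_t)\le\frac{H+10}{18}+20 .$$
Hence
$$\big|\alpha W(\mathbb P_r,\mathbb P_t)-\kappa^k\big|\le\frac{400}{H}\,\kappa^k\le\varepsilon\kappa^k .$$
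Since $|v_t|\le1$, the next update is a step of an $\varepsilon$-run with rate $\kappa^k$. Theorem 3, applied to the run up to time $t+1$, shows that $\mathbb P_{t+1}$ is again supported in the disc. The result follows by induction. ∎
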